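# High-Dimensional Inference for Treatment Interactions after Arbitrary Blinded Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on treatment–covariate interactions in a randomized study with many covariates relies on a working fit of the baseline function. Current theory restricts this fit or computes it on other patients. We ask what happens if the analyst may do anything at all with a blinded, slightly perturbed copy of the outcomes. We assume a bounded, well-conditioned design, errors independent of treatment, and interaction sparsity $o(\sqrt n/\log p)$. First, we construct a de-sparsified estimator whose confidence interval is asymptotically valid after every such analysis. The baseline fit need not converge or be stable. Second, for independent errors with bounded fourth moments, we compare these intervals with any library of $e^{o(n)}$ other procedures. One blinded analysis matches, within a factor arbitrarily close to one, the root-$n$ length of whichever member is locally valid and shortest at the true baseline. In this comparison the members receive outcomes with an arbitrarily small fixed amount of Gaussian noise added. The matching analysis is explicit but not computationally efficient.

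**MSC 2010 subject classifications:** Primary 62J07, 62G15; secondary 62C07, 62P10.

**Keywords and phrases:** A-learning, Adaptive Inference, Blinding, De-sparsified Lasso, Large p Small n.

## 1. Introduction

A personalized treatment rule is easier to trust when the covariates that drive it come with confidence intervals. For a randomized study with $n$ patients and $p\ge n$ covariates, Jeng, Lu and Peng [7] consider the model

$$Y_i=\mu(X_i)+A_i(\beta_0^T\tilde X_i)+\epsilon_i, \tag{1}$$

where $A_i\in\{0,1\}$ is the treatment, $\tilde X_i$ is the covariate vector with an intercept, and the baseline $\mu$ is unspecified. They subtract a working baseline $\hat\mu_\pi$ and de-sparsify the Lasso as in [14, 17]. Their main theorem asks only that $\hat\mu_\pi$ converge uniformly to some limit, even though it is fitted on the same patients.

Convergence alone is not enough. Take independent uniform covariates on $[-1,1]$, normal errors, $\pi=P(A_i=1)$ and $Y_i=(A_i-\pi)X_{ij}+\epsilon_i$. Let $\hat\mu_\pi$ equal $n^{-1/4}\mathrm{sign}(Y_i)$ at $X_i$ and zero elsewhere. This fit converges uniformly and never uses the treatment labels. Yet it moves the de-sparsifying correction by order $n^{-1/4}$, because $E\{(A_i-\pi)X_{ij}\,\mathrm{sign}(Y_i)\}>0$. This raises two questions. Can the estimator be modified so that every blinded in-sample fit is allowed? If so, can a procedure of some other form give shorter intervals?

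Earlier work on the first question takes three routes. Cross-fitting keeps each patient out of his or her own fit [12, 15]. For interactions, [10] needs only consistency of the cross-fitted baseline, and reports undercoverage when cross-fitting is dropped. A second route uses Gaussian covariates, either to adjust the Lasso for its degrees of freedom [2] or to allow arbitrary regression fits when estimating the average effect [15]. A third allows any fit to outcomes from which a hypothesized effect has been removed [11], but the hypothesis must specify all of $\beta_0$. For the second question, convolution and adaptation theorems [3, 4] identify the best precision in a given regular model. They do not describe a baseline that changes with $n$ and cannot be estimated consistently.

We answer both questions for sparse $\beta_0$, a well-conditioned design and errors independent of treatment. Theorem 2.3 gives a valid interval after any blinded analysis, including a blinded choice of the coefficient. Theorem 2.5 adds independence and fourth moments of the errors. It shows that any locally valid root-$n$ interval can be turned into a blinded analysis with nearly the same length, provided that its performance survives a small added noise. This can be done for subexponentially many procedures at once, and the resulting interval stays valid at baselines where all of them fail. We know of no earlier result of either kind for model (1).

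Several ingredients are borrowed. Measuring a fitting algorithm by perturbing its input goes back at least to [16], and added noise is used for selective inference in [13]. Our correction weights are of the type in [1, 6]. The fact that a test has power in only a few directions is due to Janssen [5], and we prove a version for random assignments. We also use the blowing-up argument of information theory [9].

## 2. Method and Theory

### 2.1. A blinded A-learning framework

Treat the covariates as fixed. Write $x_i=\tilde X_i$, let $\mathbf X$ have rows $x_i^T$, and let $\mathbf X_F$ keep the rows in $F$. The $A_i$ are independent Bernoulli$(\pi)$, with $\pi\in(0,1)$ fixed and known. Put $S_i=A_i-\pi$ and $v=\pi(1-\pi)$. Then (1) becomes

$$Y_i=u_i+S_i\,x_i^T\beta_0,\qquad u_i=m_i+\epsilon_i,\qquad m_i=\mu(X_i)+\pi x_i^T\beta_0 .$$

Let $\lambda_n=\sqrt{\log(p)/n}$. Following [17], define

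$$\mathcal B(s)=\Big\{\beta:\sum_k\min(|\beta_k|/\lambda_n,1)\le s\Big\},$$

which contains every $s$-sparse vector. Throughout, $C$ is a constant whose value may change, $\mathbf e_j$ is a coordinate vector, and $z=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$. The results hold along every sequence of problems that satisfies the stated conditions.

*Condition 1:* The vector $\epsilon$ is independent of $A$, and $E\|u\|_2^2\le Cn$.

*Condition 2:* $p\ge n$ and $\beta_0\in\mathcal B(Cs)$, where $s\ge1$ and $s\log p=o(\sqrt n)$.

*Condition 3:* $|x_{ik}|\le C$, and for every vector $b$ and every set $F$ of patients,

(a) $\|b\|_2\le C(\|\mathbf Xb\|_1/n+\lambda_n\|b\|_1)$ and

(b) $\|\mathbf X_Fb\|_2/\sqrt n\le C\{(|F|/n)^{1/4}\|b\|_2+\lambda_n\|b\|_1\}$.

Condition 1 allows dependent, heteroscedastic or nonrandom errors. Unlike [7], it does not allow their law to differ between arms. Condition 3 holds with high probability for bounded sub-Gaussian designs with well-conditioned second moments (Section A.7). The precision matrix need not be sparse.

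### 2.2. Estimation after an arbitrary blinded analysis

Choose $\omega=\omega_n\to\infty$ so slowly that $\omega^as\log p=o(\sqrt n)$ for every fixed $a$. Call a sequence *negligible* if it is $o(\omega^{-a})$ for every $a$. Put

$$\kappa=(\omega^2s\sqrt{\log p})^{-1},$$

so that $\lambda_n/\kappa$ is negligible. Fix a noise level $\rho>0$.

**Step 1.** Place each patient independently in $I_0$ or $I_1$, with probability $1/\omega$ each, and otherwise in the main sample $I$. Compute

$$\hat\beta=\mathrm{argmin}_\beta\Big\{\frac\omega n\sum_{i\in I_0}(Y_i-S_ix_i^T\beta)^2+2\omega\lambda_n\|\beta\|_1\Big\},\qquad U_i=Y_i-S_ix_i^T\hat\beta .$$

**Step 2.** Draw independent standard normal $Z_i$ and form the blinded outcomes

$$W_i=U_i1\{i\in I\}+\rho Z_i .$$

A *blinded analysis* is any measurable, possibly randomized, function of $\mathbf X$, the partition and $W$. It returns an index $j$ and weights $g$ supported on $I$, with $\|g\|_\infty\le\omega$ and $\|g\|_2^2\ge n/\omega$. Weights that violate these bounds are replaced by the indicator of $I$. The analysis sees neither $A$ nor $Z$.

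**Step 3.** Measure the response of the weights to the added noise by

$$r=\frac1{n\rho}\sum_ig_iZ_ix_i .$$

Let $w$ minimize $\|w\|_\infty$ among vectors supported on $I_1$ with $\|r+\mathbf X^Tw/n-\mathbf e_j\|_\infty\le\kappa$. Define

$$\hat b_j=\hat\beta_j+\frac1{nv}\sum_{i\in I}g_iS_i+\frac1{nv}\sum_{i\in I_1}w_iS_iU_i,\qquad \mathrm{se}=\frac{\|g\|_2}{n\sqrt v}, \tag{2}$$

and report

$$\hat b_j\pm\big(z\cdot\mathrm{se}+\|w\|_\infty/\sqrt n\big). \tag{3}$$

If no such $w$ exists, report the whole line.

The estimator of [7] has the form of the first two terms of (2), with $g_i$ proportional to a nodewise residual times an outcome residual. It proceeds as though $r$ were $\mathbf e_j$. An in-sample fit can change $r$, so we measure $r$ and correct for the difference.

Let $\delta=\beta_0-\hat\beta$ and $h=\mathbf X\delta$. The first lemma controls the two small subsamples.

**Lemma 2.1.** *Assume Conditions 1–3. With probability tending to one, the following hold.*

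*(a) $\|\delta\|_1\le C\omega s\lambda_n$ and $\|h\|_2^2\le C\omega^2s\log p$.*

*(b) If $0\le t\le\omega^2$ and $|(\mathbf e_j-r)^Tb|\le t\|b\|_2+\frac34\kappa\|b\|_1$ for all $b$, then $\|w\|_\infty\le C\omega t$. In particular, for every blinded analysis, $w$ exists and $\|w\|_\infty\le C\omega^2$.*

The next lemma shows that $r$ accounts for the entire first-order effect of the analysis.

**Lemma 2.2.** *Assume Conditions 1–3. For every blinded analysis,*

$$\frac1{nv}\sum_{i\in I}g_iS_i=r^T\delta+\mathrm{se}\cdot T_n,\qquad T_n\to_dN(0,1).$$

Together the lemmas give our first theorem.

**Theorem 2.3.** *Assume model (1) and Conditions 1–3. For every blinded analysis, the interval (3) covers $\beta_{0,j}$ with probability at least $1-\alpha-o(1)$, where $j$ is the index that the analysis returns. If $\|w\|_\infty=o_p(1)$, then also*

$$(\hat b_j-\beta_{0,j})/\mathrm{se}\to_dN(0,1).$$

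Inverting (3) gives the p-value $2\Phi\{-(|\hat b_j|-\|w\|_\infty/\sqrt n)_+/\mathrm{se}\}$ for $\beta_{0,j}=0$. The analyst may try any number of fits on $W$ and keep the preferred one, with no adjustment for that search.

### 2.3. Comparison with arbitrary confidence intervals

Now let $j$ be prespecified. Let $J(A,Y)$ be any interval procedure for this coefficient. It may be randomized, and it may be tailored to a particular baseline or error law.

Fix $\tau>0$ and apply $J$ to the outcomes $u_i+S_ix_i^T\beta+\tau N_i$, where $N$ is an independent standard normal vector. The law of $u$ is held at its true value while $\beta$ varies. We say that $J$ *attains $\ell$ at $\beta^*$* if

(i) at $\beta=\beta^*$, its length is at most $2z\ell/\sqrt{nv}$ with probability tending to one; and

(ii) at $\beta=\beta^*+b/\sqrt n$, it covers $\beta_j$ with probability at least $1-\alpha-o(1)$, for every sequence with $\|b\|_2=O(1)$ and $\|b\|_1=O(1/\kappa)$.

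Requirement (ii) is local and concerns only the true law of $u$. For $\beta^*\in\mathcal B(Cs)$, its alternatives lie in $\mathcal B(O(\omega^2s))$. Hence a procedure with uniform coverage over $\mathcal B(C's)$ for every constant $C'$ satisfies (ii) once $\omega$ grows slowly enough.

We add one condition.

*Condition 4:* $\|m\|_2^2\le Cn$, and the $\epsilon_i$ are independent with $E\epsilon_i^4\le C$.

The case $\epsilon=0$ is the finite-population setting. The next lemma extracts blinded weights from $J$.

**Lemma 2.4.** *Assume Conditions 1–3, and fix $\tau>0$, $\eta\in(0,1)$ and $C_1$. There are constants $B$ and $c_0>0$ with the following property. Each procedure $J$ determines a map $\mathcal L$ that sends an outcome vector to a list of at most $B$ vectors in $[-B,B]^n$. If $J$ attains $\ell\in[\eta,1/\eta]$ at $\beta^*=0$, then for large $n$*

$$P\left[\max_{\psi\in\mathcal L(u+\tau N)}\Big\{\frac2{n\tau}\sum_i\psi_iN_i\,x_i^Tb-\frac{\|\psi\|_2^2}n\Big\}\ge\frac1{(1+\eta)^2\ell^2}\right]\ge c_0 \tag{4}$$

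*for every $b$ with $b_j=1$, $\|b\|_2\le C_1$ and $\|b\|_1\le5/\kappa$.*

The lemma treats one direction $b$ at a time and succeeds only with probability $c_0$. The proof of the next theorem raises this probability and combines the lists into one weight vector that serves all directions.

**Theorem 2.5.** *Assume model (1) and Conditions 1–4. Fix $j$, $\tau>0$, $\eta\in(0,1)$ and a library $\mathcal J$ of interval procedures with $\log|\mathcal J|=o(n)$. Take $\rho=\tau/2$. There is a blinded analysis, not depending on $\mu$, $\beta_0$ or the error laws, with the following property.*

*Suppose that some member of $\mathcal J$ attains $\ell\in[\eta,1/\eta]$ at some $\beta^*\in\mathcal B(Cs)$ with $\|\beta^*\|_\infty\le n$. Then $\|w\|_\infty=o_p(1)$, and the length of (3) is at most*

$$\{1+\eta+o_p(1)\}\,\frac{2z\ell}{\sqrt{nv}}.$$

The analysis need not know which members are valid. If none is, Theorem 2.3 still guarantees coverage. Up to the constants $\tau$ and $\eta$, therefore, robustness to the baseline and adaptation over the library cost nothing in length.

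### 2.4. Some examples of blinded analyses

Simple analyses can be evaluated directly. Choose $a$, supported on $I$ and depending only on the design and the partition, with $\|a\|_\infty\le C$ and $\|\mathbf X^Ta/n-\mathbf e_j\|_\infty\le C\lambda_n$. Such a vector exists with probability tending to one, and it plays the role of the scaled nodewise residual. Let $R_i=W_i-\hat\mu_i$ be the residuals of any fit to $W$.

**Corollary 2.6.** *Assume Conditions 1–4. Suppose that $\sum_{i\in I}(R_i-R_i^*)^2=o_p(n/\omega^6)$, where $R_i^*=f_i(\epsilon_i,Z_i)$ for nonrandom functions $f_i$. Suppose that the $R_i^*$ are uniformly sub-Gaussian and that $E(R_i^*Z_i)=\rho\nu$ for a known constant $\nu>0$. Let $g_i$ be $a_iR_i/\nu$ truncated to $[-\omega,\omega]$. Then $\|w\|_\infty=o_p(1)$ and*

$$nv\cdot\mathrm{se}^2=\frac1{n\nu^2}\sum_ia_i^2E(R_i^{*2})+o_p(1).$$

**Example 1:** The fit satisfies $\sum_{i\in I}(\hat\mu_i-m_i^*)^2=o_p(n/\omega^6)$ for a nonrandom $m^*$. This rate is as slow as we please, because $\omega$ is. Suppose that $m-m^*$ is bounded and the errors are centered and uniformly sub-Gaussian. Then $R_i^*=u_i-m_i^*+\rho Z_i$ and $\nu=1$. The variance factor is

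$$\frac1n\sum_ia_i^2\{E\epsilon_i^2+(m_i-m_i^*)^2+\rho^2\}.$$

Apart from $\rho^2$, this is the sandwich form in [7], now for an in-sample fit of any complexity.

**Example 2:** An unknown subgroup has $m_i=M$, the other patients have $m_i=-M$, and the errors are $N(0,\sigma^2)$ with $\sigma$ known. Take $\hat\mu_i=M\,\mathrm{sign}(W_i)$, and let $R_i^*$ be the same residual computed from $u_i+\rho Z_i$. The two signs differ with conditional probability $O(|h_i|)$, so the corollary applies. With $\varsigma^2=\sigma^2+\rho^2$, Stein's identity gives $\nu=1-2(M/\varsigma)\Phi'(M/\varsigma)$. Hence $E(R_i^{*2})/\nu^2\to\sigma^2+\rho^2$ as $M\to\infty$.

If membership is decided by fair coins, every out-of-fold prediction has mean squared residual at least $\sigma^2+M^2$. Subtracting a cross-fitted baseline can therefore lose an unbounded factor. The gain is the familiar one from a nonlinear score [3], here with an arbitrary subgroup and $p\ge n$.

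## 3. Discussion

The theory is asymptotic, and we report no numerical study. The analysis in Theorem 2.5 uses $e^{o(n)}$ candidate vectors and evaluates each competitor at every assignment, so it establishes what is possible rather than what is practical. The comparison also gives the competitors outcomes with added noise. It says nothing about precision that disappears under every fixed perturbation.

Independence of the errors from treatment is used in an essential way. When the error law differs between arms, a blinded outcome carries nonvanishing information about its own treatment label. It remains open which in-sample analyses can be allowed in that case.

## Appendix A: Appendix

### A.1. A preliminary lemma

Write $\xi_i=S_i/\sqrt v$.

**Lemma A.1.** *Let $V=\vartheta\xi_1+N_1$ with $|\vartheta|\le1$. Then $|E(\xi_1\mid V)-\vartheta V|\le C\vartheta^2(1+V^2)$. The $\chi^2$ divergence of the law of $V$ from $N(0,1)$ is at most $C\vartheta^4$.*

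*Proof.* Given $V$, the log odds of $A_1=1$ equal $\mathrm{logit}(\pi)+t$, where $t=\vartheta V/\sqrt v-\vartheta^2(1-2\pi)/(2v)$. Thus $P(A_1=1\mid V)=\pi+vt+O(t^2)$, which gives the first claim. The divergence equals $E\exp(\vartheta^2\xi_1\xi_2)-1$, and $\xi_1\xi_2$ is bounded and centered. ∎

### A.2. Proof of Lemma 2.1

For $F=I_0$ or $I_1$, symmetrization, contraction and Hoeffding's maximal inequality give

$$E\sup_{\|b\|_1\le1}\frac1n\big|\,\omega\|\mathbf X_Fb\|_1-\|\mathbf Xb\|_1\big|\le C\sqrt\omega\,\lambda_n .$$

By Condition 3(a), with probability tending to one,

$$\|b\|_2\le C\omega(\|\mathbf X_Fb\|_1/n+\lambda_n\|b\|_1)\quad\text{for all }b. \tag{5}$$

(a) Put $\lambda_0=\omega\lambda_n$ and $q^2=(\omega/n)\sum_{I_0}S_i^2h_i^2$. Since $\sum_{I_0}u_i^2=O_p(n/\omega)$, Hoeffding's inequality given $u$ and $I_0$ yields

$$\Big\|\frac\omega n\sum_{I_0}S_iu_ix_i\Big\|_\infty=O_p(\sqrt\omega\lambda_n)=o_p(\lambda_0).$$

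At most $Cs$ entries of $\beta_0$ exceed $\lambda_n$ in size, and the rest have $\ell_1$ norm at most $Cs\lambda_n$. The basic inequality of the Lasso therefore gives

$$q^2+\lambda_0\|\delta\|_1\le C\lambda_0(\sqrt s\|\delta\|_2+s\lambda_n).$$

By (5) and Cauchy–Schwarz, $\|\delta\|_2\le C(q+\lambda_0\|\delta\|_1)$. As $\sqrt s\lambda_0\to0$, we obtain $\|\delta\|_1\le Cs\lambda_0$ and $q+\|\delta\|_2\le C\sqrt s\lambda_0$. Condition 3(b) now bounds $\|h\|_2$.

(b) By the separating hyperplane theorem, a feasible $w$ with $\|w\|_\infty\le t'$ exists if and only if

$$(\mathbf e_j-r)^Tb\le t'\|\mathbf X_{I_1}b\|_1/n+\kappa\|b\|_1\quad\text{for all }b. \tag{6}$$

The hypothesis and (5) imply this with $t'=C\omega t$, because $\omega^3\lambda_n=o(\kappa)$. Finally, when $\|Z\|_2\le2\sqrt n$,

$$|r^Tb|\le\frac{\omega\|Z\|_2\|\mathbf Xb\|_2}{n\rho}\le C\omega(\|b\|_2+\lambda_n\|b\|_1).$$

So the hypothesis always holds with $t=C\omega$. ∎

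### A.3. Proofs of Lemma 2.2 and Theorem 2.3

Let $\mathcal G$ be generated by $u$, the partition, $A_{I_0}$, $W$ and the analyst's own randomness. Then $h$, $g$ and $j$ are $\mathcal G$-measurable. For $i\in I$,

$$(W_i-u_i)/\rho=(\sqrt v\,h_i/\rho)\,\xi_i+Z_i .$$

Lemma 2.1 gives $\|h\|_\infty\sqrt{\log n}=o_p(1)$. Given $\mathcal G$, the $S_i$ with $i\in I$ are independent. By Lemma A.1, their conditional means $\bar S_i$ satisfy

$$|\bar S_i-vh_iZ_i/\rho|\le Ch_i^2(1+Z_i^2).$$

Since $Z$ is independent of $h$,

$$\frac1{nv}\sum_ig_i\bar S_i=r^T\delta+O_p(\omega\|h\|_2^2/n).$$

The remainder is $o_p(\mathrm{se})$, because $\mathrm{se}\ge(n\omega)^{-1/2}$.

Moreover $\max_i|\bar S_i|=o_p(1)$, so the conditional variances tend uniformly to $v$. Since $\|g\|_\infty/\|g\|_2\le\omega^{3/2}/\sqrt n$, the Berry–Esseen theorem given $\mathcal G$ shows that $\sum_ig_i(S_i-\bar S_i)/(\sqrt v\|g\|_2)\to_dN(0,1)$. This proves Lemma 2.2.

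Substituting $U_i=u_i+S_ih_i$ in (2) gives

$$\hat b_j-\beta_{0,j}=\mathrm{se}\cdot T_n+(r+\mathbf X^Tw/n-\mathbf e_j)^T\delta+\frac1{nv}\sum_{I_1}w_i\{S_iu_i+(S_i^2-v)h_i\}.$$

The second term is at most $\kappa\|\delta\|_1=O_p(\omega^{-1}n^{-1/2})=o_p(\mathrm{se})$ in size. Neither $w$ nor $h$ depends on $A_{I_1}$. The third term is thus conditionally centered, with standard deviation at most

$$C\|w\|_\infty(\|u_{I_1}\|_2+\|h\|_2)/n=O_p\big(\|w\|_\infty/\sqrt{n\omega}\big).$$

Both claims of Theorem 2.3 follow. ∎

### A.4. Proof of Lemma 2.4

**Step 1: power functions.** Expand a function $\phi:\{0,1\}^n\to[0,1]$ in the orthonormal basis of products, $\phi=\sum_F\hat\phi(F)\prod_{i\in F}\xi_i$. Define

$$P_\phi(\theta)=\sum_F\hat\phi(F)\prod_{i\in F}\theta_i .$$

This is the mean of $\phi$ when the assignments are independent with $E\xi_i=\theta_i$. Let $q_F$ have entries $\hat\phi(F\cup\{i\})1\{i\notin F\}$, and put $Q_\phi=\sum_Fq_Fq_F^T/(|F|+1)$. Then $\mathrm{tr}\,Q_\phi=\mathrm{Var}(\phi)\le1$. Since $\nabla P_\phi(\theta)=\sum_Fq_F\prod_{i\in F}\theta_i$ and $|F|+1\le2^{|F|}$, Cauchy–Schwarz gives

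$$|d^T\nabla P_\phi(\theta)|\le(d^TQ_\phi d)^{1/2}\exp(\|\theta\|_2^2)\quad\text{for all }d,\theta. \tag{7}$$

**Step 2: the subspace.** Let $\alpha'=2\Phi\{-z(1+\eta/2)/(1+3\eta/4)\}$, which exceeds $\alpha$. Choose $\eta_1>0$ with

$$c_0:=1-(\alpha+5\eta_1)/\alpha'-\eta_1>0,$$

and an integer $K\ge1/\eta_1$. Take a finite grid that contains a point $\ell'\in(\ell,(1+\eta/2)\ell]$ for each $\ell\in[\eta,1/\eta]$. For each grid point use the thresholds $t_k=2z\ell'k$, $0\le k\le K$.

Given an outcome vector $y$, let $\phi_k(A)$ be the probability that the lower endpoint of $J(A,y)$ exceeds $t_k/\sqrt{nv}$. Let $Q$ be the average of $Q_{\phi_k}$ over all $k$ and all grid points. For a constant $D$ chosen below, put $H=\{i:Q_{ii}>D/n\}$, so that $|H|\le n/D$. Obtain $Q^\circ$ from $Q$ by setting the rows and columns in $H$ to zero. Let $\mathcal E(y)$ be spanned by the eigenvectors of $Q^\circ$ with eigenvalue above $1/D$.

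This space has dimension at most $D$. Its projection matrix is dominated by $DQ^\circ$, so its unit vectors have entries at most $D/\sqrt n$ in size.

**Step 3: what coverage implies.** Fix $b$ as in the lemma and the grid point $\ell'$ that belongs to $\ell$. Let $\mathbb P_k$ be the law at $\beta=t_kb/\sqrt{nv}$. Given $(u,A)$, this is a Gaussian shift of bounded norm from $\mathbb P_0$. Hence requirement (i) also holds under $\mathbb P_k$.

Let $E_k$ be the event that the lower endpoint exceeds $t_k/\sqrt{nv}$. Under $\mathbb P_k$ the interval misses on $E_k$. When it is as short as (i) requires, it also misses on the disjoint event $E_{k-1}^c$. Summing the coverage bounds over $k$ gives

$$\frac1K\sum_{k=0}^{K-1}\{\mathbb P_k(E_k)+\mathbb P_{k+1}(E_k^c)\}\le\alpha+\eta_1+o(1). \tag{8}$$

The $o(1)$ term is uniform in $b$, because (ii) holds along every sequence.

**Step 4: conditioning on the outcomes.** For the observed outcomes $y$, write $V=(y-u)/\tau$ and $\theta_i=V_ix_i^Tb/(\tau\sqrt n)$. We have $\|\mathbf Xb\|_2=O(\sqrt n)$ and $\|\mathbf Xb\|_\infty=O(1/\kappa)=o(\sqrt n)$. Hence $\sum_i(x_i^Tb)^4/n^2\to0$, and Lemma A.1 has two consequences under each $\mathbb P_k$.

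First, the law of $(u,V)$ is within $o(1)$ of that of $(u,N)$ in total variation. We may therefore take $V=N$. Second, given $(u,V)$ the assignments are independent, and the mean of $\xi$ is within $o_p(1)$ of $t_k\theta$ in Euclidean norm.

Let $\bar\theta$ be the projection of $\theta$ on $\mathcal E(y)$. Then $\theta-\bar\theta=\theta_H+d$, where $d$ vanishes on $H$ and $d^TQd\le\|\theta\|_2^2/D$. The mean of $\|\theta\|_2^2$ is bounded, and for every $L$,

$$n\tau^2\|\theta_H\|_2^2\le L^2\|\mathbf X_Hb\|_2^2+\sum_iN_i^21\{|N_i|>L\}(x_i^Tb)^2 .$$

Use Condition 3(b) and (7), and choose a constant $M_0$, then $L$, then $D$ large. For large $n$ we obtain an event of probability at least $1-\eta_1$ on which $\|\theta\|_2\le M_0$ and

$$|\mathbb P_{k'}(E_k\mid u,V)-P_{\phi_k}(t_{k'}\bar\theta)|\le\eta_1\quad\text{for all }k,k'.$$

On this event $\|\bar\theta\|_\infty\le DM_0/\sqrt n$. The product law with mean $t\bar\theta$ has density $\prod_i(1+t\bar\theta_i\xi_i)$, whose logarithm is $t\bar\theta^T\xi-t^2\|\bar\theta\|_2^2/2+o_p(1)$. The central limit theorem and the Neyman–Pearson lemma give, uniformly on the event,

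$$P_{\phi_k}(t_k\bar\theta)+1-P_{\phi_k}(t_{k+1}\bar\theta)\ge2\Phi(-z\ell'\|\bar\theta\|_2)-o(1).$$

With (8), this yields $E\{2\Phi(-z\ell'\|\bar\theta\|_2)\}\le\alpha+5\eta_1$ for large $n$. By Markov's inequality, with probability at least $c_0$,

$$\{(1+3\eta/4)\ell\}^{-1}\le\|\bar\theta\|_2\le M_0 .$$

Let $\mathcal L(y)$ consist of the vectors $\psi=\sqrt n\,\theta'$, where $\theta'$ runs through a net of the ball of radius $M_0$ in $\mathcal E(y)$. The expression in braces in (4) equals $\|\bar\theta\|_2^2-\|\bar\theta-\theta'\|_2^2$. A sufficiently small constant mesh proves (4). The size of the list and its entries are bounded by constants. ∎

### A.5. Proof of Theorem 2.5

**Step 1: reduction to $\beta^*=0$.** Keep the $k_0=\lceil\omega s^2\log p\rceil$ largest entries of $\beta^*$, round them to multiples of $1/n$, and call the result $\beta^\circ$. The discarded entries have size at most $Cs\lambda_n/k_0$ and $\ell_1$ norm at most $Cs\lambda_n$. Therefore $\sqrt n(\beta^*-\beta^\circ)$ has $\ell_2$ norm $o(1)$ and $\ell_1$ norm $O(1/\kappa)$.

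By contiguity, a procedure that attains $\ell$ at $\beta^*$ also attains it at $\beta^\circ$. Its translate, which adds $S_ix_i^T\beta^\circ$ to the outcomes and subtracts $\beta_j^\circ$ from the interval, attains $\ell$ at zero. There are $\exp\{O(k_0\log p)\}=e^{o(n)}$ possible vectors $\beta^\circ$. We add all these translates to $\mathcal J$.

**Step 2: notation.** Put $\gamma=\{(1+\eta)\ell\}^{-2}$ and

$$\mathcal K=\mathbf e_j+\{b':b'_j=0,\ \|b'\|_1\le4/\kappa,\ \|b'\|_2\le\omega^2\}.$$

By Maurey's covering bound, $\mathcal K$ contains a Euclidean $1/\omega$-net $\mathcal N$ with $\log|\mathcal N|\le C(\omega/\kappa)^2\log p$. Thus $\log|\mathcal N|/n$ is negligible. For $\zeta\in\mathbb R^n$ define

$$\Gamma_\zeta(\psi,b)=\frac2{n\rho}\sum_i\psi_i\zeta_i\,x_i^Tb-\frac{\|\psi\|_2^2}n .$$

By Lemma 2.1, $W=u+d+\rho Z$, where $\|d\|_2^2=O_p(n/\omega)$ and $(u,d)$ is independent of $Z$.

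The analyst draws independent standard normal vectors $Z',Z'',N^{(1)},N^{(2)},\dots$. Steps 3 and 4 construct uniformly bounded vectors $\psi_b$, supported on $I$, that depend on $(Z,Z')$ only through $Z+Z'$ and satisfy

$$\min_{b\in\mathcal N}\Gamma_Z(\psi_b,b)\ge\gamma-o_p(1). \tag{9}$$

**Step 3: long directions.** Let $W'=W+\rho Z'$. For $i\in I$, let $\psi_{b,i}$ be $\mathrm{sign}(x_i^Tb)$ times $W_i'$ truncated to $[-B_0,B_0]$. Condition on $(u,d,I)$. By Stein's identity, the first term of $\Gamma_Z(\psi_b,b)$ has mean

$$\frac2n\sum_{i\in I}P(|W_i'|<B_0)\,|x_i^Tb| .$$

By Condition 4, $\|u+d\|_2^2\le Cn$ with probability tending to one. For large $B_0$, all but a fraction $C/B_0^2+o(1)$ of the patients then lie in $I$ and have $P(|W_i'|<B_0)\ge1/2$. Condition 3 and Cauchy–Schwarz show that, for a large constant $B_0$, the mean is at least $c_1\|b\|_2$ with $c_1>0$.

The summands are independent and sub-Gaussian, so the deviation from the mean is $o_p(1)\|b\|_2$ uniformly over $\mathcal N$. Hence $\Gamma_Z(\psi_b,b)\ge c_1\|b\|_2/2-B_0^2$ for all $b\in\mathcal N$, with probability tending to one. Choose $C_1$ so that this exceeds $\eta^{-2}\ge\gamma$ when $\|b\|_2>C_1$. Use these $\psi_b$ for such $b$.

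**Step 4: short directions.** Let $b\in\mathcal N$ with $\|b\|_2\le C_1$. Put $\zeta=\rho(Z+Z'+Z'')$, so that $\zeta+\rho N^{(1)}$ has the law of $\tau N$. Call a value of $(\epsilon,\zeta)$ *favorable* if $\|\epsilon\|_4^4+\|\zeta\|_4^4\le n\sqrt\omega$ and the event in (4) has conditional probability at least $c_0/2$. Favorable values have probability at least $c_0/4$ for large $n$.

The pairs $(\epsilon_i,\zeta_i)$ are independent. Apply the bounded differences inequality to the Hamming distance from the favorable set. Except with probability $\exp(-n/\omega^2)$, changing at most $n/\omega$ pairs produces a favorable value $(\tilde\epsilon,\tilde\zeta)$. By a union bound, this holds for all the $b$ under consideration at once.

The realized value also satisfies the fourth-moment bound with probability tending to one. Cauchy–Schwarz then gives

$$\|\epsilon-\tilde\epsilon\|_2^2+\|\zeta-\tilde\zeta\|_2^2+\|d\|_2^2\le Cn\omega^{-1/4}. \tag{10}$$

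The analyst forms $y^{(l)}=W+\rho(Z'+Z''+N^{(l)})$ for $l\le\exp(n\omega^{-1/8})$. Call draw $l$ successful for $b$ if the event in (4) holds with $u$ replaced by $\tilde u=m+\tilde\epsilon$ and $\tau N$ replaced by $y^{(l)}-\tilde u$.

A set of probability $q$ under $N(y,\rho^2\mathbf I)$ has probability at least $q^2\exp(-\|y-y'\|_2^2/\rho^2)$ under $N(y',\rho^2\mathbf I)$, by Cauchy–Schwarz. By (10), each draw therefore succeeds with conditional probability at least $\exp(-Cn\omega^{-1/4})$. The draws are conditionally independent. So, with probability tending to one, every $b$ has a successful draw.

Put $\bar Z^{(l)}=(Z+Z'+Z''+N^{(l)})/4$. By (10), $(y^{(l)}-\tilde u)/\tau^2$ is within $o(\sqrt n)$ of $\bar Z^{(l)}/\rho$. A successful draw thus supplies $\psi\in\mathcal L(y^{(l)})$ with $\Gamma_{\bar Z^{(l)}}(\psi,b)\ge\gamma-o(1)$.

The difference $Z-\bar Z^{(l)}$ is independent of $y^{(l)}$. For each list element, $\Gamma_Z-\Gamma_{\bar Z^{(l)}}$ is therefore conditionally centered normal with variance $O(1/n)$. There are $e^{o(n)}$ combinations of procedure, draw, list element and $b$, so these differences are uniformly $o_p(1)$. Setting the entries outside $I$ to zero lowers $\Gamma_Z$ by at most $C\|Z_{I^c}\|_2/\sqrt n=o_p(1)$.

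Let $\mathcal D$ contain all list elements, over all procedures and draws, restricted to $I$. The same union bound shows that $\Gamma_Z-\Gamma_{Z''}$ is uniformly $o_p(1)$ on $\mathcal D$. The analyst takes $\psi_b$ to maximize $\Gamma_{Z''}(\cdot,b)$ over $\mathcal D$. This proves (9).

**Step 5: one vector for all directions.** Let $\Psi$ be the convex hull of the $\psi_b$. The vector $Z-Z'$ is independent of $\Psi$, and $\Gamma_Z-\Gamma_{Z'}$ is linear in $\psi$. A union bound over the vertices of $\Psi$ gives

$$\max_{\psi\in\Psi,\ b\in\mathcal N\cup\{\mathbf e_j\}}|\Gamma_Z(\psi,b)-\Gamma_{Z'}(\psi,b)|=O_p\Big(\omega^2\sqrt{\log|\mathcal N|/n}\Big)=o_p(\omega^{-2}). \tag{11}$$

By Condition 3(b), moving $b\in\mathcal K$ to its nearest net point changes either function by $o_p(1)$, uniformly. Hence (9) implies

$$\min_{b\in\mathcal K}\max_{\psi\in\Psi}\Gamma_{Z'}(\psi,b)\ge\gamma-o_p(1).$$

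The function $\Gamma_{Z'}$ is concave in $\psi$ and affine in $b$, and both sets are compact and convex. The analyst chooses $\psi^*$ to maximize $\min_{b\in\mathcal K}\Gamma_{Z'}(\psi,b)$. By the minimax theorem and (11),

$$\min_{b\in\mathcal K}\Gamma_Z(\psi^*,b)\ge\gamma-o_p(1). \tag{12}$$

**Step 6: the interval.** Let $r^*=(n\rho)^{-1}\sum_i\psi_i^*Z_ix_i$, and define $r'$ in the same way with $Z'$. The analysis returns $g=\psi^*/r_j'$. Taking $b=\mathbf e_j$ in (12) gives $2r_j^*\ge\|\psi^*\|_2^2/n+\gamma-o_p(1)$. Consequently

$$r_j^*\ge\gamma/2-o_p(1),\qquad \frac{\|\psi^*\|_2}{\sqrt n\,r_j^*}\le\gamma^{-1/2}+o_p(1).$$

By (11), $r_j=r_j^*/r_j'=1+o_p(\omega^{-2})$. So $\|g\|_\infty=O_p(1)$ and $\|g\|_2/\sqrt n\le(1+\eta)\ell+o_p(1)$. Also $r_j\le C\|g\|_2\|Z\|_2/n$, so $g$ meets the bounds required of a blinded analysis with probability tending to one.

Finally, apply (12) at $\mathbf e_j\pm b'$ and rescale. For every $b'$ with $b_j'=0$,

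$$|r^Tb'|\le r_j(\kappa\|b'\|_1/4+\|b'\|_2/\omega^2).$$

Lemma 2.1(b) applies with $t=3\omega^{-2}$ and gives $\|w\|_\infty=O_p(1/\omega)$. The bound on the length of (3) follows. ∎

### A.6. Proof of Corollary 2.6

Since $|I^c|=o_p(n)$, Condition 3(b) and Cauchy–Schwarz show that Condition 3(a) also holds for $\mathbf X_I$, with probability tending to one. The duality used in (6) then supplies $a$.

Put $g_i^0=a_iR_i^*/\nu$. By Bernstein's inequality,

$$\Big\|\frac1{n\rho}\sum_ig_i^0Z_ix_i-\mathbf e_j\Big\|_\infty=O_p(\lambda_n).$$

Write $g-g^0=d'+d''$, where $d''$ is the change caused by truncating $g^0$. The sub-Gaussian tails give $\sum_i(d_i'')^2(1+Z_i^2)=o_p(n/\omega^2)$. Also $\|d'\|_\infty\le2\omega$ and $\|d'\|_2=o_p(\sqrt n/\omega^3)$, so

$$\sum_i(d_i'Z_i)^2\le\|d'\|_\infty\|d'\|_2\|Z\|_4^2=o_p(n/\omega^2).$$

By Cauchy–Schwarz and Condition 3(b), Lemma 2.1(b) applies with $t=o_p(1/\omega)$. Thus $\|w\|_\infty=o_p(1)$. The variance formula follows from the law of large numbers for $\|g^0\|_2^2/n$. Its right side is bounded away from zero, since $E(R_i^{*2})\ge\rho^2\nu^2$ and $\|a\|_2^2\ge n/C$. So $g$ meets the required bounds with probability tending to one. ∎

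### A.7. Condition 3 for random designs

Let the rows be independent copies of a sub-Gaussian vector $x$ with bounded entries. Let the eigenvalues of $E(xx^T)$ be bounded away from zero and infinity. Then $E|x^Tb|\ge\|b\|_2/C$. Symmetrization, contraction and bounded differences give, with probability tending to one,

$$\big|\|\mathbf Xb\|_1/n-E|x^Tb|\big|\le C\lambda_n\|b\|_1\quad\text{for all }b.$$

This proves (a).

For (b), we use the matrix deviation inequality of [8]. If $\mathcal T$ is symmetric, with Euclidean radius $R$ and Gaussian width $G$, then

$$\sup_{b\in\mathcal T}\|\mathbf X_Fb\|_2\le C\{R(\sqrt{|F|}+t)+G\}$$

with probability at least $1-2e^{-t^2}$. For $|F|=k$, take $\mathcal T=\{b:(k/n)^{1/4}\|b\|_2+\lambda_n\|b\|_1\le1\}$ and $t^2=2k\log(en/k)$. Then $R\le(n/k)^{1/4}$ and $G\le C\sqrt n$, so the bound is $C\sqrt n$. The failure probabilities over all $F$ sum to at most $2\sum_k(en/k)^{-k}\to0$. ∎

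## References

[1] Athey, S., G. W. Imbens, and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B 80*, 597–623.

[2] Bellec, P. C. and C.-H. Zhang (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli 28*, 713–743.

[3] Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics 10*, 647–671.

[4] Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 14*, 323–330.

[5] Janssen, A. (2000). Global power functions of goodness of fit tests. *The Annals of Statistics 28*, 239–253.

[6] Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research 15*, 2869–2909.

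[7] Jeng, X. J., W. Lu, and H. Peng (2018). High-dimensional inference for personalized treatment decision. *Electronic Journal of Statistics 12*, 2074–2089.

[8] Liaw, C., A. Mehrabian, Y. Plan, and R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169, 277–299. Springer.

[9] Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory 32*, 445–446.

[10] Nakamura, T. and R. Emoto (2026). Debiased and simultaneous inference for heterogeneous factorial effect modifiers via residualized Walsh–Hadamard scores. arXiv:2609.37382.

[11] Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. *Statistical Science 17*, 286–327.

[12] Semenova, V., M. Goldman, V. Chernozhukov, and M. Taddy (2023). Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence. *Quantitative Economics 14*, 471–510.

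[13] Tian, X. and J. Taylor (2018). Selective inference with a randomized response. *The Annals of Statistics 46*, 679–710.

[14] van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics 42*, 1166–1202.

[15] Wager, S., W. Du, J. Taylor, and R. J. Tibshirani (2016). High-dimensional regression adjustments in randomized experiments. *Proceedings of the National Academy of Sciences 113*, 12673–12678.

[16] Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *Journal of the American Statistical Association 93*, 120–131.

[17] Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B 76*, 217–242.
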